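\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\br}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\hX}{\hat{X}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}

\title{Multirate Alternating Direction Methods for\\ Trace-Bounded Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

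\begin{document}
\maketitle

\begin{abstract}
Alternating direction methods for principal component pursuit, and for semidefinite programming in general, compute a spectral decomposition in every iteration. Partial decompositions reduce this cost only when the iterates happen to have low rank. We consider minimizing a closed convex function $\psi$ over the $n\times n$ positive semidefinite matrices, assuming that a primal-dual solution exists and that bounds $a$ and $b$ on its two traces are known. We give a randomized method that reaches objective error $O(\epsilon ab/n)$, with all eigenvalues at least $-\epsilon a/n$, in $O(n\log^3n/\epsilon)$ iterations. Each iteration evaluates the proximal map of $\psi$ once. On average it computes $O(\log n)$ eigenpairs and takes $\tO(n^2)$ further operations, whatever the rank of the solution. We also show that deterministic methods need $\Omega(n)$ proximal evaluations at a fixed small $\epsilon$. When $\psi$ is a sum of simple functions of single entries, a second method takes $\tO(n^{2.55}/\epsilon)$ operations in total. In particular, it approximates the Lov\'asz number of any $n$-vertex graph within a factor $1+\epsilon$ at this cost. All bounds are for exact arithmetic.
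\end{abstract}

\section{Introduction}\label{sec:intro}
Principal component pursuit \cite{CLMW,ZLWCM} separates a matrix $D\in\br^{m_1\times m_2}$, observed on an index set $\Omega$, into a low-rank part and a sparse part by solving
\begin{equation}\label{pcp}
\min_{L,S}\{\|L\|_*+\xi\|S\|_1:\ \fn{\pi_\Omega(L+S-D)}\le\delta\}.
\end{equation}
Here $\|\cdot\|_*$ is the nuclear norm, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and $\pi_\Omega$ zeroes the entries outside $\Omega$. The problem is called robust (RPCP) if $\delta=0$ and stable (SPCP) otherwise. Aybat, Goldfarb and Ma \cite{AGM} solve it by alternating a cheap proximal step with a matrix shrinkage. They report the total number of singular values that each run computes, and they note that efficiency depends on the shrunken matrices having small rank. They observe this in experiments, while their theorems count iterations only.

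This raises a question about all methods of this type. Can an alternating direction method be arranged so that it needs only a few eigenpairs per iteration on \emph{every} input, without a worse iteration bound? We answer it, up to logarithmic factors, for the problem
\begin{equation}\label{sdp}
\opt:=\min\{\psi(X):\ X\in\Sn,\ X\succeq0\},
\end{equation}
where $\Sn$ is the space of symmetric matrices of order $n\ge2$ and $\psi$ is closed, proper and convex. Every semidefinite program (SDP) has this form, with $\psi$ linear on an affine space and $+\infty$ elsewhere. The dual problem is $\max\{-\psi^*(Y):Y\succeq0\}$, where $\psi^*$ is the conjugate of $\psi$. We assume throughout that numbers $a,b>0$ are known such that some pair $(X^*,Y^*)$ satisfies
\begin{equation}\label{ass}
X^*,Y^*\succeq0,\quad Y^*\in\partial\psi(X^*),\quad \ip{X^*}{Y^*}=0,\quad \tr X^*\le a,\quad \tr Y^*\le b.
\end{equation}
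For $0<\epsilon\le1$, we call $(\bar X,\bar Y)$ an \emph{$\epsilon$-solution} if
\begin{equation}\label{epssol}
\bar X\succeq-\frac{\epsilon a}{n}I,\qquad \bar Y\succeq-\frac{\epsilon b}{n}I,\qquad \psi(\bar X)+\psi^*(\bar Y)\le\frac{\epsilon ab}{n}.
\end{equation}
Infeasibility is thus measured against the \emph{average} eigenvalue. This is the scale that gives relative error $O(\epsilon)$ in the applications below. By \eqref{ass}, all $X$ and $Y$ satisfy
\begin{equation}\label{subgrad}
\psi(X)\ge\opt+\ip{Y^*}{X},\qquad \psi^*(Y)\ge-\opt+\ip{X^*}{Y}.
\end{equation}
Hence, for an $\epsilon$-solution,
\begin{equation}\label{value}
\psi(\bar X)-\opt\quad\text{and}\quad\psi^*(\bar Y)+\opt\quad\text{both lie in}\quad[-\epsilon ab/n,\ 2\epsilon ab/n].
\end{equation}

The classical alternating direction method (ADM) for SDP \cite{PRW,WGY} finds an $\epsilon$-solution in $O(n/\epsilon)$ iterations; see Section~\ref{sec:adm}. Each iteration evaluates the proximal map of $\psi$ and diagonalizes a matrix. The diagonalizations cost $O(n^4/\epsilon)$ operations in total, or $n^{\omega+1+o(1)}/\epsilon$ with fast matrix multiplication. The exponent is $3.25$ with the recent bound $\omega\le9/4$ \cite{OpenAI}, and it cannot fall below $3$. Partial decompositions are used in \cite{AGM,RGN}. Garber and Kaplan \cite{GK} prove that low-rank decompositions suffice for the extragradient method near a low-rank solution with strict complementarity. Conditional gradient methods \cite{MZWG,YFLC} need one eigenpair per iteration, but the bound of \cite{YFLC} for nonsmooth problems amounts to order $n^2/\epsilon^2$ iterations here. Interior point methods \cite{JKLPS,HJSTZ} depend only logarithmically on $1/\epsilon$, but their bounds are at least $n^4$ when there are order $n^2$ constraints.

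{\bf Our contribution.} Under \eqref{ass}, with no assumption on rank, incoherence or strict complementarity, we prove the following.
\begin{enumerate}
\item A multirate ADM finds an $\epsilon$-solution with $O(n\log^3n/\epsilon)$ proximal evaluations. With high probability, it takes $O(\log n)$ eigenpairs and $\tO(n^2)$ further operations per iteration on average, without fast matrix multiplication (Theorems~\ref{thm:it1} and~\ref{thm:cost1}). Up to logarithms, this is the cost of writing down an iterate.
\item Call $\psi$ \emph{entrywise} if $\psi(X)=\sum_{i\le j}\psi_{ij}(X_{ij})$ and each scalar proximal map costs $O(1)$. For such $\psi$, a partially implicit method takes $\tO(\sqrt n/\epsilon)$ iterations and, with high probability, $\tO(n^{2.55}/\epsilon)$ operations in total (Theorems~\ref{thm:it2} and~\ref{thm:cost2}). This bound uses fast matrix multiplication.
\item For general $\psi$ and $\epsilon=1/400$, every deterministic method needs $\Omega(n)$ proximal evaluations (Theorem~\ref{thm:lower}). The factor $n$ in the iteration bounds is therefore unavoidable for such methods.
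\end{enumerate}
The second result gives a $(1+\epsilon)$-approximation of the Lov\'asz number in $\tO(n^{2.55}/\epsilon)$ operations. For earlier first-order methods for that problem, see \cite{PRW,IPS,CCR}. We know of no earlier subcubic bound for dense graphs, even at fixed $\epsilon$. Both methods also apply to principal component pursuit, including its version with the constraint $L\succeq0$.

The idea is that a matrix of nuclear norm $O(n)$ has only $O(n/2^\ell)$ eigenvalues of size $2^\ell$. We build the iterate as a sum of $O(\log n)$ matrix shrinkages, one for each size, and recompute the $\ell$-th one at a rate proportional to $2^\ell$. Every size then costs the same. Each shrinkage acts like the singular value thresholding method \cite{CCS}. Their sum imitates matrix multiplicative weights \cite{AK} in the hyperbolic form of \cite{GHS}. Making low-rank updates often and high-rank updates rarely is an idea from interior point methods \cite{CLS,JKLPS}, and a similar balance is used for linear systems in \cite{DS}. Other borrowed tools are credited where they appear.

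We write $\|\cdot\|$ for the spectral norm, $M=M_+-M_-$ for the splitting into positive and negative parts, and $|M|=M_++M_-$. The notation $\tO$ hides powers of $\log(n/\epsilon)$. Arithmetic is exact. An eigendecomposition of order $r$ is also treated as exact. It is charged $O(r^3)$ operations, or $\tO(r^{2.38})$ when fast multiplication is allowed, which covers the cost of computing it to any inverse polynomial accuracy \cite{BGKS}. We do not analyze rounding errors.

{\bf Organization.} Section~\ref{sec:smooth} introduces the potential function, and Section~\ref{sec:adm} reviews ADM. Sections~\ref{sec:madm} and~\ref{sec:piadm} present the two methods. Section~\ref{sec:app} gives applications, and Section~\ref{sec:lower} proves the lower bound. Two linear algebra lemmas are proved in the appendix.

\section{Multiscale Smoothing Technique}\label{sec:smooth}
Replacing $\psi(X)$ by $\frac{n^2}{ab}\psi(\frac anX)$ multiplies $X^*$ by $n/a$ and $Y^*$ by $n/b$, and it preserves \eqref{epssol}. We therefore assume $a=b=n$ in Sections~\ref{sec:smooth}--\ref{sec:piadm}. Let $q$ be the least positive integer with $2^q\ge8n(q+1)$, and set
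\[
\Lambda:=q+1,\qquad R:=4\Lambda^22^q,\qquad \eta:=\frac{\epsilon}{4\Lambda},\qquad \zeta:=\frac{\eta}{30R}.
\]
Then $8\le\Lambda=O(\log n)$, $2^q=O(n\log n)$ and $R=\tO(n)$. The numbers $\eta$ and $\zeta$ are tolerances.

The matrix shrinkage $\cS_\lambda$ applies $x\mapsto\sgn(x)\max\{|x|-\lambda,0\}$ to each eigenvalue. The matrix $\Theta-\cS_\lambda(\Theta)$ is the projection of $\Theta$ onto the spectral norm ball of radius $\lambda$. So $\cS_\lambda$ is nonexpansive in the Frobenius norm and is the gradient of $\frac12\fn{\cS_\lambda(\cdot)}^2$. Define
\[
\Phi_\ell(\Theta):=2^{\ell-1}\fn{\cS_\ell(\Theta)}^2,\qquad \Phi:=\sum_{\ell=0}^q\Phi_\ell.
\]
We call $\ell$ a \emph{level}. The gradient $\nabla\Phi_\ell=2^\ell\cS_\ell$ has Lipschitz constant $2^\ell$. Call $\Theta$ \emph{admissible} if $\Phi(\Theta)\le2n\|\Theta\|+n$.

\begin{lemma}\label{lem:rank}
If $\Theta$ is admissible, then $\|\Theta\|\le\Lambda$. Moreover, for $0\le\ell\le q$, at most $r_\ell:=\min\{n,3\cdot2^{q-\ell}\}$ eigenvalues of $\Theta$ exceed $\ell-1$ in modulus.
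\end{lemma}
\begin{proof}
If $\|\Theta\|=q+z$ with $z>1$, then
\[
4n\Lambda z^2\le2^{q-1}z^2\le\Phi(\Theta)\le2n(q+z)+n\le3n\Lambda z,
\]
which is impossible. Hence $\|\Theta\|\le\Lambda$ and $\Phi(\Theta)\le3n\Lambda\le3\cdot2^{q-3}$. For $\ell\ge2$, each eigenvalue of modulus above $\ell-1$ contributes at least $2^{\ell-3}$ to $\Phi_{\ell-2}$, which gives the count. For $\ell\le1$ we have $r_\ell=n$.
\end{proof}

Thus the gradients that vary quickly have low rank, and the others can be recomputed rarely. Fix a level $K\le q$. For an iteration number $t$, let $t(\ell)$ be the largest multiple of $2^{K-\ell}$ not exceeding $t$ if $\ell\le K$, and let $t(\ell):=t$ if $\ell>K$. This will be the last time that level $\ell$ was recomputed.

\begin{lemma}\label{lem:stale}
Let $\Theta_0=0$ and $\Theta_{t+1}=\Theta_t-h_tE_t$, where $E_t\in\Sn$ and $0<h_t\le h$. Then, for every $k$,
\[
\sum_{\ell\le K}\Phi_\ell(\Theta_k)\le\sum_{t<k}h_t\Big(-\sum_{\ell\le K}\ip{\nabla\Phi_\ell(\Theta_{t(\ell)})}{E_t}+\Lambda2^{K-1}h\fn{E_t}^2\Big).
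\]
\end{lemma}
\begin{proof}
Fix $\ell\le K$, and split $\{0,\dots,k-1\}$ into the maximal intervals on which $t(\ell)$ is constant. Such an interval $\{s,\dots,s'-1\}$ has at most $2^{K-\ell}$ elements, and $t(\ell)=s$ on it. By the Lipschitz bound,
\[
\Phi_\ell(\Theta_{s'})-\Phi_\ell(\Theta_s)+\sum_{t=s}^{s'-1}h_t\ip{\nabla\Phi_\ell(\Theta_s)}{E_t}\le2^{\ell-1}\Big\|\sum_{t=s}^{s'-1}h_tE_t\Big\|_F^2.
\]
By Cauchy--Schwarz, the right side is at most $2^{K-1}h\sum_{t=s}^{s'-1}h_t\fn{E_t}^2$. Now sum over the intervals and over the at most $\Lambda$ levels.
\end{proof}

\section{Alternating Direction Methods for SDP}\label{sec:adm}
Let $\prox_\psi(V)$ be the minimizer of $\psi(X)+\frac12\fn{X-V}^2$. Every method in this paper chooses a \emph{trial pair} $\hX,\hY\succeq0$ and then computes
\begin{equation}\label{step}
X:=\prox_\psi(\hX+\hY),\qquad E:=\hX-X,\qquad Y:=\hY+E.
\end{equation}
We call $E$ the \emph{residual} of the pair. Since $Y=\hX+\hY-X\in\partial\psi(X)$,
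\begin{equation}\label{gap}
\psi(X)+\psi^*(Y)=\ip XY=\ip{\hX}{\hY}+\ip{E}{\hX-\hY}-\fn E^2.
\end{equation}
For two trial pairs, monotonicity of $\partial\psi$ gives $\ip{X-X'}{Y-Y'}\ge0$. Expanding this product,
\begin{equation}\label{coco}
\fn{E-E'}^2\le\ip{E-E'}{(\hX-\hY)-(\hX'-\hY')}+\ip{\hX-\hX'}{\hY-\hY'}.
\end{equation}

Given a sequence of trial pairs and weights $h_t>0$, set
\[
H_k:=\sum_{t<k}h_t,\qquad\Theta_k:=-\sum_{t<k}h_tE_t,\qquad(\bar X_k,\bar Y_k):=\frac1{H_k}\sum_{t<k}h_t(X_t,Y_t).
\]
We have $X_t\succeq-E_t$ and $Y_t\succeq E_t$. Together with \eqref{subgrad}, this gives
\begin{equation}\label{lower}
\bar X_k\succeq\frac{\Theta_k}{H_k},\qquad\bar Y_k\succeq-\frac{\Theta_k}{H_k},\qquad\sum_{t<k}h_t\big(\psi(X_t)+\psi^*(Y_t)\big)\ge-2n\|\Theta_k\|.
\end{equation}

The classical ADM takes $h_t=1$ and $(\hX_t,\hY_t)=((\Theta_t)_+,(\Theta_t)_-)$. Then \eqref{gap} is at most $\frac12\fn{\Theta_t}^2-\frac12\fn{\Theta_{t+1}}^2$. Summing and using \eqref{lower} gives $\|\Theta_k\|\le4n$, so $\lceil4n/\epsilon\rceil$ iterations yield an $\epsilon$-solution. This is a form of the known ergodic rate \cite{HY}. Our methods use $\Phi$ in place of $\frac12\fn\cdot^2$, through the following lemma.

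\begin{lemma}\label{lem:cert}
Suppose that $H_k\le2\Lambda/\epsilon$ and
\begin{equation}\label{master}
\Phi(\Theta_k)+\sum_{t<k}h_t\Big(\psi(X_t)+\psi^*(Y_t)+\tfrac14\fn{E_t}^2\Big)\le2\eta H_k.
\end{equation}
Then $\Theta_k$ is admissible and $\sum_{t<k}h_t\fn{E_t}^2\le12n\Lambda$. If also $H_k\ge\Lambda/\epsilon$, then $(\bar X_k,\bar Y_k)$ is an $\epsilon$-solution.
\end{lemma}
\begin{proof}
Since $2\eta H_k\le1$, \eqref{lower} gives $\Phi(\Theta_k)+\frac14\sum_{t<k}h_t\fn{E_t}^2\le2n\|\Theta_k\|+n$. So $\Theta_k$ is admissible, $\|\Theta_k\|\le\Lambda$ by Lemma~\ref{lem:rank}, and the bound on the residuals follows. If $H_k\ge\Lambda/\epsilon$, then \eqref{lower} gives $\bar X_k,\bar Y_k\succeq-\epsilon I$. Finally, convexity and \eqref{master} give $\psi(\bar X_k)+\psi^*(\bar Y_k)\le2\eta\le\epsilon n$.
\end{proof}

\section{Multirate Alternating Direction Method for SDP}\label{sec:madm}
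Algorithm~\ref{alg:madm} stores one shrunken matrix $Z_\ell$ for each level. It uses $K=q$ and $h=2^{-q-1}/\Lambda$.

\begin{algorithm}[ht]
\caption{Multirate Alternating Direction Method (MADM)}\label{alg:madm}
\begin{algorithmic}[1]
\STATE $k\gets0$, \ $\Theta_0\gets0$, \ $Z_0,\dots,Z_q\gets0$
\WHILE{$H_k<\Lambda/\epsilon$}
\STATE if $k\ge1$, for each $\ell$ with $k(\ell)=k$, recompute $Z_\ell\in\Sn$ so that $\fn{Z_\ell-\cS_\ell(\Theta_k)}\le\zeta$\label{ln:shrink}
\STATE $M_k\gets\sum_\ell2^\ell Z_\ell$; find $A_k$ with $|M_k|\preceq A_k\preceq|M_k|+\zeta I$\label{ln:abs}
\STATE $\hX_k\gets(A_k+M_k)/2$, \ $\hY_k\gets(A_k-M_k)/2$
\STATE compute $X_k,E_k,Y_k$ by \eqref{step}
\STATE $h_k\gets h$, \ $\Theta_{k+1}\gets\Theta_k-h_kE_k$, \ $k\gets k+1$
\ENDWHILE
\RETURN $(\bar X_k,\bar Y_k)$
\end{algorithmic}
\end{algorithm}

Put $M_t^\circ:=\sum_\ell\nabla\Phi_\ell(\Theta_{t(\ell)})$. For any choice of $K$, line~\ref{ln:shrink} ensures $\fn{M_t-M_t^\circ}\le2^{q+1}\zeta\le\eta$. As $\eta\le1$, it follows that
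\begin{equation}\label{tol}
\ip{E_t}{M_t}\le\ip{E_t}{M_t^\circ}+\tfrac14\fn{E_t}^2+\eta.
\end{equation}
If $\Theta_0,\dots,\Theta_t$ are admissible, Lemma~\ref{lem:rank} also gives
\begin{equation}\label{nuc}
\|M_t\|_*\le\sum_\ell2^\ell r_\ell\Lambda+\sqrt n\,\eta\le R.
\end{equation}

\begin{theorem}\label{thm:it1}
Under \eqref{ass}, Algorithm~\ref{alg:madm} returns an $\epsilon$-solution after $O(n\log^3n/\epsilon)$ iterations, and every $\Theta_k$ is admissible.
\end{theorem}
\begin{proof}
The matrix $\Theta_0=0$ is admissible. Suppose that $\Theta_0,\dots,\Theta_{k-1}$ are, and let $t<k$. We have $0\preceq\hX_t\preceq(M_t)_++\zeta I$ and $0\preceq\hY_t\preceq(M_t)_-+\zeta I$. By \eqref{nuc}, $\ip{\hX_t}{\hY_t}\le\zeta R+n\zeta^2\le\eta$. Since $\hX_t-\hY_t=M_t$, \eqref{gap} and \eqref{tol} give
\[
\psi(X_t)+\psi^*(Y_t)\le\ip{E_t}{M_t^\circ}-\tfrac34\fn{E_t}^2+2\eta.
\]
Lemma~\ref{lem:stale} gives $\Phi(\Theta_k)\le\sum_{t<k}h(-\ip{E_t}{M_t^\circ}+\frac14\fn{E_t}^2)$. These two bounds imply \eqref{master}. By Lemma~\ref{lem:cert}, $\Theta_k$ is admissible, which completes the induction, and the output is an $\epsilon$-solution. The number of iterations is $\lceil2^{q+1}\Lambda^2/\epsilon\rceil$.
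\end{proof}

\subsection{Solving the Subproblems}
An \emph{$r$-product} is a matrix product whose three dimensions are at most $n$, $n$ and $r$, in some order. The next two lemmas are proved in Appendix~\ref{app}. The first is a version of randomized subspace iteration \cite{HMT}; its part (b) is needed only in Section~\ref{sec:piadm}. The second rests on the classical rational approximation of $|x|$ \cite{Newman,Stenger}.

\begin{lemma}\label{lem:eig}
Let $M\in\Sn$ with $\fn M\le R$, and let $\lambda\ge\zeta$ and $0<g,\varrho<1$. Suppose that at most $r$ eigenvalues of $M$ exceed $(1-g)\lambda$ in modulus, where $1\le r\le n$. With probability at least $1-\varrho$, using $O(g^{-1}\log(nR/(\zeta\varrho)))$ $r$-products and two eigendecompositions of order at most $r$, one obtains:
\begin{enumerate}
\item[(a)] a factored matrix $Z\in\Sn$ of rank at most $r$ with $\fn{Z-\cS_\lambda(M)}\le\zeta$;
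\item[(b)] a matrix $U$ with at most $r$ orthonormal columns such that $\Sigma:=U^\top MU$ is diagonal and nonsingular, and the matrices $T:=U\Sigma U^\top$ and $B:=(I-UU^\top)M(I-UU^\top)$ satisfy $\fn{M-T-B}\le\zeta$ and $\|B\|\le3\lambda$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:abs}
Let $M\in\Sn$ start at $0$ and undergo updates $M\gets M+U\Sigma U^\top$, where $\Sigma$ is symmetric of order $r\le n$. There is a data structure that processes each update with $\tO(1)$ $r$-products and inversions of order $r$. Whenever $\|M\|\le R$, it returns $A$ with $|M|\preceq A\preceq|M|+\zeta I$ in $\tO(n^2)$ operations.
\end{lemma}

\begin{theorem}\label{thm:cost1}
Under \eqref{ass}, with probability at least $1-1/n$, Algorithm~\ref{alg:madm} finds an $\epsilon$-solution using $O(n\log^3n/\epsilon)$ proximal evaluations and $\tO(n^3/\epsilon)$ further operations, without fast matrix multiplication. On average, an iteration computes $O(\log n)$ approximate eigenpairs and takes $\tO(n^2)$ operations besides its proximal evaluation.
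\end{theorem}
\begin{proof}
For $\ell\ge2$, carry out line~\ref{ln:shrink} by Lemma~\ref{lem:eig}(a) with $\lambda=\ell$, $g=1/\ell$ and $r=r_\ell$. Its hypotheses hold by Lemma~\ref{lem:rank}. For $\ell\le1$, where $r_\ell=n$, use a full decomposition. Replacing $Z_\ell$ changes $M_k$ by two updates of rank at most $r_\ell$, which we pass to Lemma~\ref{lem:abs}. One recomputation of level $\ell$ therefore costs $\tO(n^2r_\ell)$. It occurs once every $2^{q-\ell}$ iterations, and
\[
\sum_{\ell=0}^q r_\ell/2^{q-\ell}\le3\Lambda.
\]
All other work is $\tO(n^2)$ per iteration. Until some call of Lemma~\ref{lem:eig} fails, the induction in Theorem~\ref{thm:it1} applies. So we take $\varrho$ to be a small inverse power of $n/\epsilon$ and use a union bound.
\end{proof}

\section{Partially Implicit Method for Entrywise SDP}\label{sec:piadm}
To go below $n^3$ operations we need fewer than $n$ iterations, and hence longer steps. In this section
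\[
K:=\lceil\tfrac12\log_2n\rceil,\qquad h:=2^{-K-8}/\Lambda,\qquad\gamma:=12h.
\]
This step is too long for the levels above $K$. To compensate, we choose a trial pair that anticipates its own residual $E$, in the sense that
\begin{equation}\label{implicit}
\ip{\hX}{\hY}+\ip{E}{\hX-\hY-M}+\gamma\ip{|M|}{E^2}\le\tfrac14\fn E^2+\eta.
\end{equation}
Section~\ref{sec:sub2} shows how to find such a pair.

\begin{algorithm}[ht]
\caption{Partially Implicit Alternating Direction Method (PIADM)}\label{alg:piadm}
\begin{algorithmic}[1]
\STATE $k\gets0$, \ $\Theta_0\gets0$, \ $Z_0,\dots,Z_q\gets0$
\WHILE{$H_k<\Lambda/\epsilon$}
\STATE compute $M_k$ and $A_k$ by lines \ref{ln:shrink}--\ref{ln:abs} of Algorithm~\ref{alg:madm}, with the present $K$
\STATE find $\hX_k,\hY_k\succeq0$ satisfying \eqref{implicit} with $M=M_k$
\STATE compute $X_k,E_k,Y_k$ by \eqref{step}
\STATE $h_k\gets\min\{h,1/\fn{E_k}\}$, \ $\Theta_{k+1}\gets\Theta_k-h_kE_k$, \ $k\gets k+1$
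\ENDWHILE
\RETURN $(\bar X_k,\bar Y_k)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:fast}
Let $\Phi_>:=\sum_{\ell>K}\Phi_\ell$. If $\Theta_0,\dots,\Theta_t$ in Algorithm~\ref{alg:piadm} are admissible, then
\[
\Phi_>(\Theta_{t+1})-\Phi_>(\Theta_t)\le h_t\Big(-\ip{\nabla\Phi_>(\Theta_t)}{E_t}+\gamma\ip{|M_t|}{E_t^2}+\tfrac18\fn{E_t}^2\Big).
\]
\end{lemma}
\begin{proof}
We use three standard facts \cite{Bhatia}: $\tr f(\cdot)$ is convex when $f$ is convex; $\tr e^{P+Q}\le\tr(e^Pe^Q)$ for symmetric $P,Q$ (Golden--Thompson); and the square root is operator monotone.

Write $\Theta=\Theta_t$, $V=h_tE_t$ and $G=\nabla\Phi_>(\Theta)$, so that $\|V\|\le1$. We have $\Phi_>=\tr\phi(\cdot)$ for a $C^1$ piecewise quadratic function $\phi$ with $\phi''(x)\le2^{|x|+1}$. Let $\chi(x):=2^x+2^{-x}$. Then $2(\ln2)^{-2}\chi-\phi$ is convex. By Golden--Thompson and the bound $e^y\le1+y+y^2$ for $|y|\le1$,
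\[
\tr\chi(\Theta-V)-\tr\chi(\Theta)+\ip{\chi'(\Theta)}{V}\le(\ln2)^2\ip{\chi(\Theta)}{V^2}.
\]
It follows that
\begin{equation}\label{breg}
\Phi_>(\Theta-V)-\Phi_>(\Theta)+\ip GV\le2\ip{\chi(\Theta)}{V^2}.
\end{equation}

If $K+2\le|x|\le\Lambda$, the level $\ell=\lfloor|x|\rfloor-1$ shows that $|\phi'(x)|\ge2^{|x|-2}$. If $|x|<K+2$, then $\chi(x)\le5\cdot2^K$. Hence $\chi(\Theta)\preceq4|G|+5\cdot2^KI$. Next,
\[
\|M_t-G\|\le\sum_{\ell\le K}2^\ell\Lambda+\eta\le c:=2^{K+1}\Lambda.
\]
So $G^2\preceq2M_t^2+2c^2I$, and taking square roots gives $|G|\preceq\sqrt2(|M_t|+cI)$. Therefore $\chi(\Theta)\preceq6|M_t|+16\Lambda2^KI$. Insert this in \eqref{breg}, and use $h_t\le h$ and $32\Lambda2^Kh=\frac18$.
\end{proof}

\begin{theorem}\label{thm:it2}
Under \eqref{ass}, Algorithm~\ref{alg:piadm} returns an $\epsilon$-solution after $O(\sqrt n\log^2n/\epsilon)$ iterations, and every $\Theta_k$ is admissible.
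\end{theorem}
\begin{proof}
Suppose that $\Theta_0,\dots,\Theta_{k-1}$ are admissible. Lemmas~\ref{lem:stale} and~\ref{lem:fast} give
\[
\Phi(\Theta_k)\le\sum_{t<k}h_t\Big(-\ip{E_t}{M_t^\circ}+\gamma\ip{|M_t|}{E_t^2}+\tfrac14\fn{E_t}^2\Big).
\]
By \eqref{gap}, \eqref{implicit} and \eqref{tol},
\[
\psi(X_t)+\psi^*(Y_t)\le\ip{E_t}{M_t^\circ}-\gamma\ip{|M_t|}{E_t^2}-\tfrac12\fn{E_t}^2+2\eta.
\]
These bounds imply \eqref{master}, so Lemma~\ref{lem:cert} applies at every $k$ by induction.

At most $\Lambda/(\epsilon h)+1=O(\sqrt n\log^2n/\epsilon)$ iterations have $h_t=h$. Every other iteration has $h_t\fn{E_t}^2=\fn{E_t}>1/h$. By Lemma~\ref{lem:cert}, there are at most $12n\Lambda h=O(\sqrt n)$ of those.
\end{proof}

\subsection{Solving the Subproblems}\label{sec:sub2}
Let $\|M\|_*\le R$ and $|M|\preceq A\preceq|M|+\zeta I$. Put $\beta:=1/(8\gamma)$. Apply Lemma~\ref{lem:eig}(b) with $\lambda=\beta/3$, $g=1/2$ and
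\[
r=\min\{n,\lceil6R/\beta\rceil\}=\tO(\sqrt n).
\]
This gives $T=U\Sigma U^\top$ and $B$ with $BU=0$ and $\|B\|\le\beta$. Since $T$ and $B$ are complementary diagonal blocks of $M$, we have $\|T\|_*+\|B\|_*\le R$.

We freeze $B$ and let only the low-rank part move. Set $F:=U|\Sigma|^{1/2}$ and $J:=\sgn(\Sigma)$, so that $T=FJF^\top$, $|T|=FF^\top$ and $\fn F^2\le R$. For $W$ of the same size as $F$, define
\begin{gather*}
N(W):=T-FW^\top-WF^\top,\qquad C_\pm:=\tfrac12(A\pm M)+\zeta I-T_\pm,\\
\hX(W):=C_++N(W)_+,\qquad\hY(W):=C_-+N(W)_-.
\end{gather*}
Projection onto the semidefinite cone is nonexpansive, so $\|M_\pm-T_\pm-B_\pm\|\le\zeta$. Hence
\begin{equation}\label{sandwich}
B_\pm\preceq C_\pm\preceq B_\pm+3\zeta I,\qquad|M|\preceq FF^\top+2\beta I.
\end{equation}
In particular $(\hX(W),\hY(W))$ is a trial pair, and
\begin{equation}\label{diff}
\hX(W)-\hY(W)=M-FW^\top-WF^\top.
\end{equation}
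Let $E(W)$ be its residual, and set $\cG(W):=W/\gamma-E(W)F$.

\begin{lemma}\label{lem:root}
If $\gamma\fn{\cG(W)}^2\le\eta/2$, then $(\hX(W),\hY(W))$ satisfies \eqref{implicit}.
\end{lemma}
\begin{proof}
We omit the argument $W$. From $N=(F-WJ)J(F-WJ)^\top-WJW^\top$ we get
\[
\|N\|_*\le\fn{F-WJ}^2+\fn W^2\le2\|T\|_*+3\fn W^2.
\]
Let $\tilde J:=UJU^\top$. Then $\ip{\tilde J}{N}=\fn F^2-2\ip{FJ}{W}$, so the first inequality above gives $\|N\|_*-\ip{\tilde J}{N}\le2\fn W^2$. Both $B_+$ and $B_-$ are at most $\beta(I-UU^\top)$, and $I-UU^\top\preceq I\pm\tilde J$. Therefore
\[
\ip{B_+}{N_-}+\ip{B_-}{N_+}\le\beta\big(\ip{I+\tilde J}{N_-}+\ip{I-\tilde J}{N_+}\big)=\beta\big(\|N\|_*-\ip{\tilde J}{N}\big)\le2\beta\fn W^2.
\]
Using \eqref{sandwich} and $9\zeta\le\beta$, we obtain
\[
\ip{\hX}{\hY}\le2\beta\fn W^2+3\zeta(\|B\|_*+\|N\|_*)+9n\zeta^2\le3\beta\fn W^2+\eta/2.
\]
By \eqref{diff},
\[
\ip{E}{\hX-\hY-M}=-2\ip{EF}{W}=\gamma\fn{\cG}^2-\fn W^2/\gamma-\gamma\fn{EF}^2.
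\]
By \eqref{sandwich} again, $\gamma\ip{|M|}{E^2}\le\gamma\fn{EF}^2+\frac14\fn E^2$. Adding these three relations proves \eqref{implicit}, because $3\beta\le1/\gamma$.
\end{proof}

It remains to find an approximate zero of $\cG$. If $U$ has no columns, there is nothing to do. Otherwise we combine variance reduction \cite{JZ,PB} with length-squared sampling \cite{DKM}, so that most steps read only one column of the residual. We use the bound $O(n^{2.045})$ for the cost of a $\lceil\sqrt n\rceil$-product \cite{LU}.

\begin{lemma}\label{lem:svrg}
Let $\psi$ be entrywise and $0<\varrho\le1/2$. With probability at least $1-\varrho$, a matrix $W$ with $\gamma\fn{\cG(W)}^2\le\eta/2$, together with its trial pair, can be computed in $\tO(n^{2.045}\log(1/\varrho))$ operations.
\end{lemma}
\begin{proof}
\emph{Monotonicity.} Any two symmetric matrices satisfy
\[
\ip{N_+-N'_+}{N_--N'_-}=-\ip{N_+}{N'_-}-\ip{N'_+}{N_-}\le0.
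\]
So \eqref{coco} and \eqref{diff} give $\fn{E(W)-E(W')}^2\le-2\ip{(E(W)-E(W'))F}{W-W'}$. Thus the continuous map $\cG$ is strongly monotone and has a unique zero $W^\star$. With $E^\star:=E(W^\star)$,
\begin{equation}\label{mono}
\ip{\cG(W)}{W-W^\star}\ge v(W):=\fn{W-W^\star}^2/\gamma+\tfrac12\fn{E(W)-E^\star}^2.
\end{equation}
Since $1/\gamma\le R$ and $\fn F^2\le R$, we also have $\fn{\cG(W)}^2\le4Rv(W)$.

\emph{The iteration.} Draw an index $j$ with probability $p_j:=\|e_j^\top F\|^2/\fn F^2$, and put $\cP_j(V):=Ve_je_j^\top F/p_j$. Then $\Ex\,\cP_j(V)=VF$ and $\Ex\fn{\cP_j(V)}^2\le R\fn V^2$. An epoch starts from a point $W_0$ and computes $E_0:=E(W_0)$ and $E_0F$. It then takes $m:=\lceil48\gamma R\rceil$ steps
\[
W_{i+1}:=W_i-\alpha G_i,\qquad G_i:=W_i/\gamma-E_0F-\cP_j(E(W_i)-E_0),\qquad\alpha:=\frac1{24R},
\]
with a new $j$ each time. It returns a uniformly random one of $W_0,\dots,W_{m-1}$.

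Given the past, $G_i$ has mean $\cG(W_i)$. Since $\cG(W^\star)=0$,
\[
G_i=(W_i-W^\star)/\gamma-\cP_j(E(W_i)-E^\star)+\big[\cP_j(E_0-E^\star)-(E_0-E^\star)F\big].
\]
So its conditional second moment is at most $6R(v(W_i)+v(W_0))$. With \eqref{mono}, this gives
\[
\Ex\fn{W_{i+1}-W^\star}^2\le\Ex\fn{W_i-W^\star}^2-\tfrac74\alpha\,\Ex v(W_i)+\tfrac14\alpha\,v(W_0).
\]
Sum over $i$ and use $\fn{W_0-W^\star}^2\le\gamma v(W_0)$ to get
\[
\frac1m\sum_{i<m}\Ex v(W_i)\le\frac47\Big(\frac{\gamma}{\alpha m}+\frac14\Big)v(W_0)\le\frac12v(W_0).
\]
Each epoch therefore halves $v$ in expectation.

Start the first epoch at $0$. By \eqref{mono}, $v(0)\le\fn{\cG(0)}\sqrt{\gamma v(0)}$, so $v(0)\le\gamma R\fn{E(0)}^2$. Also $\fn{E(0)}=O(R)$, because $\prox_\psi$ is nonexpansive and maps $X^*+Y^*$ to $X^*$. By Markov's inequality, $O(\log(n/(\epsilon\varrho)))$ epochs suffice.

\emph{The cost.} Write $N(W)=Q\Xi Q^\top$, where $Q=[F,W]$ and $\Xi=\left(\begin{smallmatrix}J&-I\\-I&0\end{smallmatrix}\right)$. Let $\Gamma:=(Q^\top Q)^{1/2}$, with pseudoinverse $\Gamma^\dagger$. The polar decomposition of $Q$ shows that
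\[
N(W)_\pm=Q\,\Gamma^\dagger(\Gamma\Xi\Gamma)_\pm\Gamma^\dagger Q^\top.
\]
Given $Q^\top Q$, column $j$ of $\hX(W)$ and of $\hY(W)$ therefore costs $O(nr+r^3)$. Because $\psi$ is entrywise, these columns determine column $j$ of $E(W)$, which is all that $\cP_j$ needs.

Each step replaces $W$ by a linear combination of $W$ and $E_0F$, plus a matrix of rank one. So the Gram matrix of $[F,W,E_0F]$ can be updated in $O(nr)$ operations. The $m=\tO(\sqrt n)$ steps of an epoch thus cost $\tO(n^2)$ in total. Forming $E_0$, $E_0F$, the initial Gram matrix and the final trial pair takes $O(1)$ $r$-products, which cost $\tO(n^{2.045})$.
\end{proof}

\begin{theorem}\label{thm:cost2}
Let $\psi$ be entrywise and assume \eqref{ass}. With probability at least $1-1/n$, Algorithm~\ref{alg:piadm} finds an $\epsilon$-solution in $\tO(n^{2.55}/\epsilon)$ operations, using fast matrix multiplication.
\end{theorem}
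\begin{proof}
Maintain $M_k$ and $A_k$ as in Theorem~\ref{thm:cost1}. Splitting each product into blocks of width $\lceil\sqrt n\rceil$ shows that a recomputation of level $\ell$ costs $\tO((1+r_\ell/\sqrt n)n^{2.045})$. This also covers the decompositions and inversions, since $r_\ell^{2.38}\le r_\ell n^{1.38}$.

A level $\ell\le K$ is recomputed every $2^{K-\ell}$ iterations, and a level $\ell>K$ has $r_\ell\le3\cdot2^{q-K}$. So the ranks sum to at most $3\Lambda2^{q-K}=\tO(\sqrt n)$ per iteration on average. By \eqref{nuc} and Lemmas~\ref{lem:eig}, \ref{lem:root} and~\ref{lem:svrg}, each trial pair costs $\tO(n^{2.045})$. An iteration therefore costs $\tO(n^{2.045})$ on average. Theorem~\ref{thm:it2} bounds the number of iterations, and a union bound covers the randomized calls as before.
\end{proof}

\section{Results for the Lov\'asz Number, RPCP and SPCP}\label{sec:app}
In these applications the trace bounds need not be supplied, and the output can be made exactly feasible.

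The Lov\'asz number $\vartheta$ of a graph on $\{1,\dots,n\}$ is the maximum of $\|\sum_iv_i\|^2/\sum_i\|v_i\|^2$ over vectors $v_i$, not all zero, with $v_i\perp v_j$ for every edge $ij$ \cite{Lovasz}. It lies in $[1,n]$.

\begin{corollary}\label{cor:theta}
For every graph on $n\ge2$ vertices and $0<\epsilon\le1$, with high probability, $\tO(n^{2.55}/\epsilon)$ operations yield feasible primal and dual SDP solutions that determine $\vartheta$ within a factor $1+\epsilon$.
\end{corollary}
\begin{proof}
Index matrices by $0,\dots,n$. Let $\psi(X):=\sum_{i\ge1}(X_{ii}-2X_{0i})$ if $X_{00}=1$ and $X_{ij}=0$ on all edges, and let $\psi(X):=+\infty$ otherwise. This function is entrywise. View $X\succeq0$ as the Gram matrix of $v_0,\dots,v_n$. Optimizing over the unit vector $v_0$ and over a common scaling of the other vectors shows that $\opt=-\vartheta$ and $\tr X^*=1+\vartheta$.

We have $\psi^*(Y)=Y_{00}$ if $Y_{ii}=1$ and $Y_{0i}=-1$ for $i\ge1$, and $Y_{ij}=0$ for distinct nonadjacent vertices. Otherwise $\psi^*(Y)=+\infty$. Since $X=I$ is strictly feasible, $Y^*$ exists, and $\tr Y^*=n+\vartheta$.

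Given $u\in[\vartheta,n]$, apply Theorem~\ref{thm:cost2} with $a=1+u$ and $b=2(n+1)$. Let $s:=\epsilon a/(n+1)\le\epsilon$. Then $(\bar X+sI)/(1+s)$ is primal feasible. By \eqref{value}, it certifies a lower bound of at least $\vartheta-O(\epsilon u)$. In $\bar Y+2\epsilon I\succeq0$, multiply row and column $0$ by $\sqrt{1+2\epsilon}$, and divide the other rows and columns by the same number. The result is dual feasible, with value $(1+2\epsilon)(\bar Y_{00}+2\epsilon)\le\vartheta+O(\epsilon u)$.

A run with a small constant accuracy thus replaces $u$ by an upper bound of at most $\min\{u,\vartheta+u/4\}$. Starting from $u=n$, $O(\log n)$ such runs give $u\le2\vartheta$. One more run, with accuracy a small multiple of $\epsilon$, finishes the proof.
\end{proof}

\begin{corollary}\label{cor:pcp}
Let $0<\xi\le1$, $0<\epsilon\le1$ and $n=m_1+m_2$. With high probability, a feasible point of \eqref{pcp} with objective at most $1+\epsilon$ times the optimum can be found in $\tO(n^3/\epsilon)$ operations, and in $\tO(n^{2.55}/\epsilon)$ operations if $\delta=0$. For symmetric $D$ and $\Omega$, the same holds with the added constraint $L\succeq0$.
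\end{corollary}
\begin{proof}
Let $f(L):=\min\{\xi\|S\|_1:\fn{\pi_\Omega(L+S-D)}\le\delta\}$. By \cite[Lemma 6.1]{AGM}, the proximal map of any positive multiple of $f$ costs $O(m_1m_2+|\Omega|\log|\Omega|)$. The minimizing $S$ for a given $L$ is an entrywise shrinkage of $\pi_\Omega(D-L)$, whose threshold is found by sorting. If $\delta=0$, then $f$ is entrywise.

Put $\psi(X):=\tr X+2f(X_{12})$, where $X_{12}$ is the upper right $m_1\times m_2$ block. The least trace of a matrix $X\succeq0$ with $X_{12}=L$ is $2\|L\|_*$, so \eqref{sdp} is equivalent to \eqref{pcp}. For the constraint $L\succeq0$, use $\psi(X):=\tr X+f(X)$ and $n=m_1$ instead.

In both cases $\psi(X)-\tr X$ is nonnegative and $1$-Lipschitz for $\|\cdot\|_1$. So a primal-dual solution exists, with $\tr X^*\le\opt$ and $\tr Y^*\le2n$. Also $\psi(0)\le n\cdot\opt$, because $\|X^*\|_1\le n\tr X^*$. We may assume $\psi(0)>0$. Given $a\ge\opt$, compute an $\epsilon$-solution with $b=2n$. By \eqref{value}, the feasible matrix $\bar X+(\epsilon a/n)I$ has value at most $\opt+6\epsilon a$. Start from $a=\psi(0)$ and reduce $a$ as in Corollary~\ref{cor:theta}.
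\end{proof}

\section{A Lower Bound for Proximal Methods}\label{sec:lower}
Algorithm~\ref{alg:madm} uses randomness only to compute eigenpairs quickly. With exact shrinkages it is deterministic and has the same iteration bound. We now show that this bound is optimal up to logarithms at a fixed small $\epsilon$. The proof embeds in the semidefinite cone a chain construction of the kind used for proximal oracles in \cite{WS}.

\begin{theorem}\label{thm:lower}
Let $n=4k+2$ with $k\ge1$, and let $a=b=3n$. Consider a deterministic method that accesses $\psi$ only through the maps $\prox_{\rho\psi}$, $\rho>0$. If it returns a $\frac1{400}$-solution of every SDP satisfying \eqref{ass}, then it makes more than $k$ calls on some such SDP.
\end{theorem}
\begin{proof}
Let $u_1,\dots,u_k$ and $u'_1,\dots,u'_k$ be two orthonormal families in $\br^{2k}$. Let $\psi(X):=\tr V+ks$ on the affine space of block diagonal matrices with blocks
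\[
\begin{pmatrix}8k&v^\top\\v&V\end{pmatrix},\quad\begin{pmatrix}s&w^\top\\w&I\end{pmatrix},\qquad v=\sum_{i=1}^k(z_{i-1}+z_i)u_i,\quad w=\sum_{i=1}^k(z_{i-1}-z_i)u'_i,\quad z_0=\sqrt k,
\]
and let $\psi:=+\infty$ elsewhere. In the first instance $V$, $s$ and $z_1,\dots,z_k$ are free. The second instance adds the constraint $z_k=0$.

At an optimum, $V=vv^\top/(8k)$ and $s=\|w\|^2$. Constant $z_i$ show that $\opt\le k/2$ in the first instance. In the second, $\|w\|^2\ge1$ by Cauchy--Schwarz, so $\opt\ge k$; linearly decreasing $z_i$ give $\opt\le3k/2$. In both, $\tr X^*\le10k+\opt\le3n$.

Both instances are strictly feasible, so $Y^*$ exists. Its diagonal blocks contain $I$ in the position of $V$ and $k$ in the position of $s$. By complementarity, their traces are $2k+\|v\|^2/(8k)^2$ and $k(1+\|w\|^2)$. So $\tr Y^*\le3n$, and \eqref{ass} holds.

The map $\prox_{\rho\psi}$ projects $(v,w)$ onto its affine space, and it acts on the other entries in a way that does not depend on the instance. The vectors multiplying $z_0,\dots,z_k$ in $(v,w)$ are mutually orthogonal. Suppose that a query has $v\perp u_i$ and $w\perp u'_i$ for all $i\ge t$, where $1\le t\le k$. Then its projection has $z_i=0$ for $i\ge t$. The answer is therefore the same in both instances, and it depends only on the $u_i,u'_i$ with $i\le t$.

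Choose $u_t$ and $u'_t$ after seeing query $t$, each orthogonal to its predecessors and to the corresponding parts of the first $t$ queries. This imposes at most $2k-1$ conditions on each vector, so it is possible. A method making at most $k$ calls then returns the same $\bar X$ for both instances. If it succeeds on both, the two values of $\psi(\bar X)$ are finite and equal. By \eqref{value}, $k/2\le3\epsilon ab/n\le162\epsilon k$, which fails for $\epsilon=1/400$.
\end{proof}

\section{Conclusion}
For semidefinite programs with known trace bounds, an alternating direction method does not need a full spectral decomposition in every iteration. Recomputing each spectral scale at its own rate reduces the average spectral work to $\tO(n^2)$ and increases the worst-case iteration bound only by logarithmic factors. For entrywise objectives, the total work is $\tO(n^{2.55}/\epsilon)$. These are worst-case bounds with unoptimized constants, and we have not tested the methods numerically. We do not know whether the exponent $2.55$ can be lowered to $\omega$ for all entrywise problems.

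\appendix
\section{Proofs of Lemmas~\ref{lem:eig} and~\ref{lem:abs}}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:eig}]
Let $(\theta_i,u_i)$ be the eigenpairs of $M$, ordered by decreasing modulus. Let $G$ be an $n\times r$ standard Gaussian matrix, and put $G_1:=[u_1,\dots,u_r]^\top G$. The distance from each row of $G_1$ to the span of the others is distributed as the absolute value of a standard normal variable. So $\|G\|\,\|G_1^{-1}\|$ is at most a fixed power of $n/\varrho$, with probability at least $1-\varrho$.

Let $P$ be the orthogonal projection onto the range of $M^jG$. If $|\theta_i|>\lambda$, then $i\le r$, and
\[
\|(I-P)u_i\|\le\|\theta_i^{-j}M^jGG_1^{-1}e_i-u_i\|\le\tau:=(1-g)^j\|G\|\,\|G_1^{-1}\|.
\]
With the stated number of products, $\tau\le\zeta^2/(200R^2)$. One eigendecomposition gives an orthonormal basis of the range of $P$, and a second one diagonalizes $PMP$.

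(a) Let $Z:=\cS_\lambda(PMP)$ and $Z^\star:=\cS_\lambda(M)$. The $1$-strongly convex function $V\mapsto\lambda\|V\|_*+\frac12\fn{V-M}^2$ is minimized over $\Sn$ by $Z^\star$, and over $\{V=PVP\}$ by $Z$. We have $\|PZ^\star P\|_*\le\|Z^\star\|_*$, $\fn{PZ^\star P-Z^\star}\le2\tau R$ and $\fn{Z^\star-M}\le R$. Hence
\[
\fn{Z-Z^\star}^2\le\fn{PZ^\star P-M}^2-\fn{Z^\star-M}^2\le8\tau R^2\le(\zeta/5)^2.
\]

(b) Let $U$ consist of the eigenvectors of $PMP$ whose eigenvalues exceed $2\lambda$ in modulus. Then $\Sigma=U^\top MU$ is the diagonal matrix of these eigenvalues. For $|\theta|>2\lambda$ and every real $x$, we have $|x-\theta|\le3|\cS_\lambda(x)-\cS_\lambda(\theta)|$. Expanding the columns of $U$ in the eigenvectors of $M$ therefore gives
\[
\fn{MU-U\Sigma}\le3\fn{(Z^\star-Z)U}\le3\zeta/5.
\]
So $\fn{M-T-B}=\sqrt2\,\fn{MU-U\Sigma}\le\zeta$. Finally, $Z$ has norm at most $\lambda$ on the orthogonal complement of the columns of $U$, and $\|M-Z\|\le\lambda+\zeta$. Thus $\|B\|\le3\lambda$.
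\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abs}]
The Fourier transform of $\operatorname{sech}$ is $y\mapsto\pi\operatorname{sech}(\pi y/2)$. For $0<d\le1$, Poisson summation therefore gives
\[
\Big|1-\frac d\pi\sum_{j\in\mathbb Z}\operatorname{sech}(u-jd)\Big|\le2\sum_{i\ge1}\operatorname{sech}(\pi^2i/d)\le5e^{-\pi^2/d}.
\]
Put $u=\ln|x|$ and $s_j=e^{jd}$, and multiply by $|x|$. This yields
\[
\Big||x|-\frac{2d}\pi\sum_{j\in\mathbb Z}\frac{s_jx^2}{x^2+s_j^2}\Big|\le5|x|e^{-\pi^2/d},
\]
which also holds at $x=0$. For $|x|\le R$, the $j$-th summand is at most $\min\{s_j,R^2/s_j\}$. Take $d=1/\ln(R/\zeta)$ and keep the terms with $|j|\le C\ln^2(R/\zeta)$, for a large enough constant $C$. The result is a function $f$ within $\zeta/2$ of $|x|$ on $[-R,R]$, so $A:=f(M)+\frac\zeta2I$ has the required property.

Each term of $f(M)$ is a multiple of $s_jI-s_j^2\operatorname{Im}G_j$, where $G_j:=(M-\mathrm is_jI)^{-1}$. We store these $\tO(1)$ inverses, which always exist. They are updated by the Woodbury formula
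\[
G_j\gets G_j-G_jU(I+\Sigma U^\top G_jU)^{-1}\Sigma U^\top G_j,
\]
which takes $O(1)$ $r$-products and one inversion of order $r$.
\end{proof}

\end{document}
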